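\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\ev}{\Diamond}
\newcommand{\alw}{\square}
\newcommand{\res}{\!\upharpoonright\!}
\newcommand{\E}{\mathcal{I}}
\newcommand{\Y}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Hor}{\mathsf{Hor}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\eor}{{\dashv}}

\begin{document}

\begin{frontmatter}

\title{Independent Variable Sets Are Not Enough: Decomposing LTL Specifications into LTL Subspecifications Is Undecidable}
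\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A model checker suffices to partition the system variables of a linear temporal logic (\ltl) specification into minimal independent sets. We study the step that this partition is meant to enable: replacing the specification by one \ltl\ formula per set, each using only that set and the environment variables, with no auxiliary variables.

We prove that it is undecidable whether a specification is equivalent to the conjunction of such formulae. This holds for safety formulae with one environment variable and two system variables that are known to be independent. If the specification is known to be realisable, the problem is EXPSPACE-complete. If we ask only for realisable subspecifications whose conjunction implies the specification, the problem is undecidable even for realisable safety formulae. As a consequence, the existence of parallel interpolants in \ltl\ is undecidable, although the existence of Craig interpolants is decidable.
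\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Reactive synthesis turns a formula of Linear Temporal Logic (\ltl), over environment variables $\E$ and system variables $\Y$, into a program that satisfies it whatever the environment does. The problem is 2EXPTIME-complete \citep{PR89}, so it pays to split a specification into parts with disjoint system variables and to synthesise each part separately.

\citet{ITS18} proposed to find such splittings with a model checker. \citet{OHB23} gave their method a semantic foundation and made it complete: polynomially many validity queries yield the partition of $\Y$ into minimal \emph{independent} sets. A partition of the variables, however, is not yet a decomposition of the formula. The formula that the method attaches to a set $V$ is a copy of the whole specification in which the other system variables have been renamed. What one would like is a formula in which they do not occur.

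In this paper, we ask whether this last step can also be made complete. Given $\varphi$ and $V\subseteq\Y$, we look for \ltl\ formulae $\psi_1$ over $\E\cup V$ and $\psi_2$ over $\E\cup(\Y\setminus V)$. The decomposition is \emph{exact} if $\psi_1\wedge\psi_2$ is equivalent to $\varphi$. It is \emph{refining} if both formulae are realisable and $\psi_1\wedge\psi_2$ implies $\varphi$, which is all that is needed to synthesise the two parts separately. We prove the following.
\begin{itemize}
\item The existence of an exact decomposition is undecidable, even for safety formulae with one environment variable and two independent system variables (Theorem~\ref{thm:exact}). The formulae in this reduction are satisfiable but not realisable.
\item The existence of a refining decomposition is undecidable, even for realisable safety formulae over the same three variables (Theorem~\ref{thm:refining}).
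\item For formulae known to be realisable, with any number of variables, the existence of an exact decomposition is EXPSPACE-complete (Theorem~\ref{thm:expspace}). So even this case cannot be solved in polynomial time with the help of a model checker.
\end{itemize}

In the undecidability proofs, both subspecifications see all the environment variables. But \ltl\ cannot count modulo a number unless a variable does the counting for it. A subspecification therefore perceives those modular properties of the input that its own system variables record, and misses the others. We show that two such partial views of a single trace can force a tiling of the plane.

\subsection*{Related Work}

The closest work, besides the two papers above, is that of \citet{FGP21}. They give an exact decomposition algorithm for B\"uchi automata, based on projection, and an approximate one for \ltl\ formulae, motivated by the cost of automata operations. Theorem~\ref{thm:exact} shows that every terminating procedure that outputs exact decompositions in \ltl\ must miss some of them.

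Splitting a theory along its vocabulary has been studied for classical logic by \citet{KM07} and for description logics by \citet{KLPW10}. Both rely on parallel interpolation, and the latter relate decomposition within a logic to decomposition with second-order quantifiers. In our setting, the second-order notion is independence. \ltl\ lacks the interpolation property, but one can decide whether a given implication has a Craig interpolant, because separation of regular languages by first-order sentences is decidable \citep{H88,PZ16,KWZ25}. To our knowledge, decidability had not been settled for parallel interpolants or for decomposition in \ltl.

\citet{BFM27} have recently shown that it is undecidable whether two automatic relations are separated by a finite union of products of regular languages, and whether an automatic graph has a star-free colouring. The separation problem in Section~\ref{sec:separation} asks for a \emph{single} product of star-free languages. With regular factors that problem is trivially decidable, and our proof uses a different construction.

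Chains of indistinguishable situations are a classical source of undecidability in distributed synthesis \citep{PR90}. \citet{BB15} place the rows of a tiling along such a chain, as we do, and \citet{BBF26} use chains that grow from round to round. In those settings the processes receive different observations. Here the chains arise from the limited expressiveness of the logic, and their members are factors of one word. Finally, the cycle of prime length in Theorem~\ref{thm:expspace} is an idea of \citet{CH91}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection*{{\bf Formulae, strategies and independence}}

We use the notation of \citet{OHB23}. Formulae are \ltl\ formulae, with the usual operators until, $\nx$ (next), $\ev$ (eventually) and $\alw$ (always). They are interpreted over infinite traces, and $\Sigma_\varphi$ is the set of models of $\varphi$. A \emph{simple safety formula} is a conjunction of formulae $\iota$ and $\alw\tau$, where $\iota$ and $\tau$ contain no temporal operator other than $\nx$.

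A \emph{play} is an element of $(2^\E)^\omega$. A formula over $\E\cup V$, with $V\subseteq\Y$, is \emph{realisable} if some strategy $\theta:(2^\E)^+\to2^V$ turns every play into a model.

Let $\overline V=\Y\setminus V$. The trace $\alpha\res V$ is the restriction of $\alpha$ to $\E\cup V$, and the notation extends to sets of traces. The set $V$ is \emph{independent} in $\varphi$ if every trace $\alpha$ with $\alpha\res V\in\Sigma_\varphi\res V$ and $\alpha\res\overline V\in\Sigma_\varphi\res\overline V$ is a model of $\varphi$. The \emph{projection formula} $\varphi_V$ is obtained from $\varphi$ by replacing the variables in $\overline V$ with fresh copies. \citet{OHB23} show that $V$ is independent if and only if $(\varphi_V\wedge\varphi_{\overline V})\to\varphi$ is valid.

\subsection*{{\bf Decompositions}}

\begin{definition}[Exact and refining decompositions]
Let $\varphi$, $\psi_1$ and $\psi_2$ be formulae over $\E\cup\Y$, $\E\cup V$ and $\E\cup\overline V$, respectively. The pair $(\psi_1,\psi_2)$ is an \emph{exact decomposition} of $\varphi$ along $V$ if $(\psi_1\wedge\psi_2)\leftrightarrow\varphi$ is valid. It is a \emph{refining decomposition} if $(\psi_1\wedge\psi_2)\to\varphi$ is valid and both $\psi_1$ and $\psi_2$ are realisable.
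\end{definition}

If $\varphi$ has an exact decomposition along $V$, then $V$ is independent, since $\psi_1$ holds throughout $\Sigma_\varphi\res V$ and $\psi_2$ throughout $\Sigma_\varphi\res\overline V$. The next example shows that the converse fails. It also shows that a decomposition may exist when these projections are not expressible in \ltl.

\begin{example}
Let $\E=\{p\}$, $\Y=\{a,b\}$ and $\chi=b\wedge\alw(b\leftrightarrow\nx\neg b)$. The set $\{a\}$ is independent in $\chi\wedge\alw(b\to a)$. In an exact decomposition, $\psi_1$ would have to say that $a$ holds at all even positions, which no formula over $\{p,a\}$ can do \citep{W83}. There is a refining decomposition, namely $(\alw a,\chi)$.

The projection of $\alw a\wedge\chi\wedge\alw(b\to p)$ over $\{a\}$ is inexpressible for the same reason. Yet this formula has the exact decomposition $(\alw a,\ \chi\wedge\alw(b\to p))$. A play without models needs to be rejected by only one of the two parts.
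\end{example}

\subsection*{{\bf First-order logic on words}}

A set of finite or infinite words is \emph{definable} if it is defined by a first-order sentence that uses the order on positions and one predicate per letter. We write $x\equiv_k x'$ if $x$ and $x'$ satisfy the same sentences of quantifier rank at most $k$. We use the following standard properties; see \citet{S94} and \citet{DG08}.
\begin{enumerate}
\item[$(a)$] Over a fixed alphabet, $\equiv_k$ has finitely many classes, each definable.
\item[$(b)$] If $x\equiv_kx'$ are finite and $y\equiv_ky'$ are finite or infinite, then $xy\equiv_kx'y'$. Moreover, $g(x)\equiv_kg(x')$ for every non-erasing morphism $g$.
\item[$(c)$] $v^m\equiv_kv^n$ for all finite words $v$ and all $m,n\geq2^k$.
\item[$(d)$] If $k\geq1$ and $cx\equiv_{k+1}c'x'$ for letters $c,c'$, then $c=c'$ and $x\equiv_kx'$.
\item[$(e)$] A set of traces is definable if and only if it is the set of models of an \ltl\ formula (Kamp's theorem).
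\item[$(f)$] A regular language $N$ is definable if and only if there is $m_0$ such that $xy^mz\in N\iff xy^{m+1}z\in N$ for all $x,y,z$ and all $m\geq m_0$ (Sch\"utzenberger, McNaughton and Papert).
\end{enumerate}

\subsection*{{\bf Tilings}}

A \emph{tile system} $\T=(T,\Hor,\Ver)$ consists of a finite set $T$ of tiles and two binary relations on $T$. A \emph{tiling} of a rectangle, or of the plane $\mathbb Z^2$, is a map $f$ from its points to $T$ such that $(f(i,j),f(i+1,j))\in\Hor$ and $(f(i,j),f(i,j+1))\in\Ver$ whenever these are defined. By compactness, $\T$ tiles the plane if it tiles arbitrarily large squares. It is undecidable whether $\T$ tiles the plane \citep{B66}. We fix a tile system $\T$ for Sections~\ref{sec:separation} to~\ref{sec:main}. The languages, automata and specifications built from it are all computable from $\T$.

\section{A separation problem underlying decomposition}
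\label{sec:separation}

Let $A$ be an alphabet and $\Gamma\subseteq A\times A$. A pair of words $(x,y)$ is \emph{compatible} if $|x|=|y|$ and $(x_j,y_j)\in\Gamma$ for all positions $j$. Given regular languages $L_1,L_2\subseteq A^*$, we ask for definable languages $K_1\supseteq L_1$ and $K_2\supseteq L_2$ such that $K_1\times K_2$ contains no compatible pair. The obstacles are the following.

\begin{definition}[Witness]
A \emph{$k$-witness} is a compatible pair $(x,y)$ such that $x\equiv_kx'$ for some $x'\in L_1$ and $y\equiv_ky'$ for some $y'\in L_2$.
\end{definition}

We now construct $A$, $\Gamma$, $L_1$ and $L_2$ so that $k$-witnesses exist for all $k$ exactly when $\T$ tiles the plane. A witness will describe a sequence of binary addresses, with each of its two words missing at most one bit of every address.

\begin{definition}[Addresses and masks]
An \emph{address} is a word $s\in\{0,1\}^*$. Its \emph{$1$-mask} $h_1(s)$ is obtained by replacing its first bit with $*$. Its \emph{$2$-mask} $h_2(s)$ is obtained by replacing with $*$ the bit that follows its first $1$. If the bit in question does not exist, then $h_i(s)=s$. Distinct addresses $s,t$ are \emph{$i$-adjacent} if $h_i(s)=h_i(t)$.
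\end{definition}

We call the addresses in $0^*$ \emph{boundaries} and those in $0^*1$ \emph{marks}. Together, they are the addresses in which $h_2$ hides nothing. If $h_i(s)$ contains $*$, then
\begin{equation}
\label{eq:mask}
h_i(sw)=h_i(s)\,w\qquad\text{for all }w\in\{0,1\}^*.
\end{equation}

\begin{example}
The addresses of length $3$ form a path, the reflected Gray code:
$$
000\overset{1}{-}100\overset{2}{-}110\overset{1}{-}010\overset{2}{-}011\overset{1}{-}111\overset{2}{-}101\overset{1}{-}001.
$$
\end{example}

\begin{lemma}
\label{lem:gray}
For $n\geq1$, let $G_n$ be the graph on $\{0,1\}^n$ with an $i$-edge between any two $i$-adjacent addresses.
\begin{itemize}
\item[(i)] The edges of $G_{n+1}$ are the $2$-edge $\{0^{n-1}10,0^{n-1}11\}$ and the $i$-edges $\{sc,tc\}$, where $c\in\{0,1\}$ and $\{s,t\}$ is an $i$-edge of $G_n$.
\item[(ii)] $G_n$ is a path $s_0,\dots,s_{2^n-1}$ from $0^n$ to $0^{n-1}1$. The edge $e_j=\{s_j,s_{j+1}\}$ is a $1$-edge if $j$ is even and a $2$-edge otherwise. The number of $1$s in $s_j$ has the parity of $j$.
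\end{itemize}
\end{lemma}

\begin{proof}
Every edge flips one bit, the hidden one. In $G_{n+1}$, this is the last bit only for the edge $\{0^{n-1}10,0^{n-1}11\}$. With Equation~\eqref{eq:mask}, this gives item (i). Hence $G_{n+1}$ consists of two copies of $G_n$ whose last vertices are joined by a $2$-edge. Since $G_1$ is a single $1$-edge, item (ii) follows by induction.
\end{proof}

\begin{definition}[Segments and alternation]
Consider a finite sequence of addresses. A \emph{segment} is a maximal non-empty run of consecutive addresses that are not boundaries. The \emph{$i$-pattern} of a sequence is obtained by replacing each address with the bit that $h_i$ hides, or with $\bullet$ if there is none. The sequence is \emph{$i$-alternating} if its $i$-pattern belongs to
$$
(\bullet\,0^+\bullet1^+)^*\bullet0^+\bullet.
$$
The runs strictly between consecutive bullets are its \emph{blocks}. Each is a $0$-block or a $1$-block, according to its hidden bit.
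\end{definition}

In a $1$-pattern, the bullets are the empty addresses. In the $2$-pattern of a segment, they are the marks. An alternating sequence has an even number of bullets. Observe also that the $2$-masks of a sequence determine its $1$-pattern, its boundaries, its marks and its segments.

Next we attach a row of tiles to each mask that contains $*$. Let
$$
A=\{\#\}\cup\{0,1\}\cup(\{0,1,*\}\times\{0,1\}\times T).
$$
The components of a triple are its \emph{digit}, \emph{sign} and \emph{tile}. The \emph{plain} letters $0$ and $1$ are their own digits. The relation $\Gamma$ consists of $(\#,\#)$ and of all pairs $(c,d)$ such that:
\begin{itemize}
\item[--] $c$ is a triple, $d\neq\#$, and their digits are equal or one of them is $*$;
\item[--] if $d$ is also a triple, and $t_c,t_d$ are the two tiles, then $(t_d,t_c)\in\Ver$ when the signs are equal, and $(t_c,t_d)\in\Ver$ when they differ.
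\end{itemize}

\begin{definition}[Packet]
An \emph{$i$-packet} is a word $\#v$, where $v$ does not contain $\#$ and its digits spell an $i$-mask. If the mask has no $*$, all letters of $v$ must be plain. Otherwise, they must be triples, consecutive tiles must be related by $\Hor$, and every sign must equal the parity of the number of $1$s in the mask if $i=1$, and the first digit of the mask if $i=2$.
\end{definition}

The purpose of the signs is to orient the rows along the path $G_n$.

\begin{lemma}
\label{lem:signs}
Let $s_j$ be an inner vertex of $G_n$. Take a $1$-packet with mask $h_1(s_j)$ and a $2$-packet with mask $h_2(s_j)$, and assign the row of the $i$-packet to the $i$-edge at $s_j$. The packets are compatible if and only if the row of $e_j$ fits on top of the row of $e_{j-1}$.
\end{lemma}

\begin{proof}
The condition on digits holds. The two signs add up, modulo $2$, to the number of $1$s in $s_j$. By Lemma~\ref{lem:gray}, they are equal exactly when $j$ is even, that is, when $e_j$ is the $1$-edge. In both cases, $\Gamma$ requires the row of $e_j$ to be the upper one.
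\end{proof}

\begin{definition}[The languages $L_1$ and $L_2$]
The language $L_1$ consists of the concatenations of $1$-packets such that:
\begin{itemize}
\item[(1a)] the number of empty masks is odd;
\item[(1b)] for each $c\in\{0,1\}$, in the sequence of addresses obtained by replacing every $*$ with $c$, each segment is $2$-alternating or is a single mark of odd length.
\end{itemize}
The language $L_2$ consists of the concatenations of $2$-packets such that:
\begin{itemize}
\item[(2a)] the sequence is $1$-alternating;
\item[(2b)] each segment contains an odd number of marks, and a mark that forms a segment by itself has even length.
\end{itemize}
\end{definition}

Both languages are regular, and neither contains the empty word. Each of them requires an alternation that contradicts a parity required by the other.

\section{The meaning of witnesses}
\label{sec:witnesses}

We first turn a tiling into witnesses.

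\begin{lemma}
\label{lem:build}
If $\T$ tiles the plane, then there is a $k$-witness for every $k$.
\end{lemma}

\begin{proof}
Let $f$ be a tiling. For an address $s$ of length $n$, define an $i$-packet $[s]_i$ with mask $h_i(s)$ as follows. If the mask has no $*$, there is only one choice. Otherwise, $s$ lies on a unique $i$-edge $e_j$ of $G_n$, and we use the row $f(0,j),\dots,f(n-1,j)$. Then $[s]_i$ depends only on $h_i(s)$. The pair $([s]_1,[s]_2)$ is compatible: this is immediate for boundaries and marks, and follows from Lemma~\ref{lem:signs} for the other addresses. We extend $[\cdot]_i$ to sequences by concatenation.

Let $M=2^k$ and $D=2M+1$. For $|s|\leq D$, define a sequence $W(s)$ of addresses by
$$
W(s)=\begin{cases}
s&\text{if }|s|=D,\\
\bigl(s,W(s0),s,W(s1)\bigr)^M,\ s,W(s0),s&\text{if }|s|<D.
\end{cases}
$$
All addresses in $W(s)$ have prefix $s$. For $j<D$, the sequence $W(0^j)$ consists of copies of $W(0^{j+1})$ and $W(0^j1)$, each enclosed by the boundary $0^j$. Hence the segments of $W(\varepsilon)$ are the copies of $W(s)$ where $s$ is a mark. Such a segment is $2$-alternating if $|s|<D$, and is otherwise a single mark of odd length $D$.

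The pair $x=[W(\varepsilon)]_1$, $y=[W(\varepsilon)]_2$ is compatible. We show that it is a $k$-witness.

The sequences $W(0)$ and $W(1)$ differ only in first bits, so $[W(0)]_1$ and $[W(1)]_1$ are the same word $X$. By $(b)$ and $(c)$,
$$
x=(\#X)^{2M+1}\#\ \equiv_k\ (\#X)^{2M}\#.
$$
The last word has $2M+1$ empty masks. After replacing $*$ with $c$, its segments are those of $W(c)$. So it belongs to $L_1$.

Let $s$ be a mark with $|s|<D$. The sequences $W(s0)$ and $W(s1)$ differ only in the bits hidden by $h_2$, so $[W(s0)]_2$ and $[W(s1)]_2$ are the same word $Y$, which contains no mark. Thus
$$
[W(s)]_2=([s]_2Y)^{2M+1}[s]_2\ \equiv_k\ ([s]_2Y)^{2M}[s]_2,
$$
and the last word has $2M+1$ marks. If $s$ is the mark of length $D$, then $[W(s)]_2=\#0^{2M}1\equiv_k\#0^{2M+1}1$, a single mark of even length. Performing these replacements in all segments of $y$ gives a word $y'\equiv_ky$ that satisfies (2b). It also satisfies (2a), because $W(\varepsilon)$ is $1$-alternating and only the lengths of its blocks have changed. So $y'\in L_2$.
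\end{proof}

The converse takes the rest of this section. The idea is that alternation would let first-order logic count blocks modulo $2$, unless some $0$-block looks like some $1$-block. Such twin blocks must therefore exist. Each pair of twins forces another pair further inside, and this doubles a chain of similar-looking factors, just as $G_{n+1}$ doubles $G_n$.

A statement holds for \emph{witnesses of large rank} if there is $k_0$, depending only on $\T$ and the parameters of the statement, such that it holds for all $k$-witnesses with $k\geq k_0$. The definition of a witness gives the following principle.
\begin{quote}
$(\star)$ A definable property of all words in $L_1$ (respectively $L_2$) holds for $x$ (respectively $y$) in all witnesses $(x,y)$ of large rank.
\end{quote}
In particular, $x$ and $y$ begin with $\#$. By compatibility, they have $\#$ at the same positions. Cutting before each $\#$ divides the witness into \emph{cells}. For a cell or a run of consecutive cells, we call the corresponding factor of $x$ its \emph{$1$-view} and that of $y$ its \emph{$2$-view}.

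\begin{lemma}
\label{lem:shape}
Let $n\geq1$. In every witness of large rank:
\begin{itemize}
\item[(i)] Each cell has a unique address $s$ such that the digits of its $i$-view spell $h_i(s)$ for $i=1,2$. If $|s|=n$, then the $i$-view is an $i$-packet.
\item[(ii)] The sequence of addresses of the cells is $1$-alternating.
\item[(iii)] Each segment is $2$-alternating or is a single mark of length other than $n$.
\end{itemize}
\end{lemma}

\begin{proof}
The set of $i$-masks is definable, and there are finitely many $i$-packets with a mask of length $n$. So by $(\star)$, the digits of the $i$-view of each cell spell an $i$-mask, and the view is an $i$-packet if the mask has length $n$. The two masks of a cell agree wherever neither has $*$. If they are empty, let $s=\varepsilon$. Otherwise, take the first bit of $s$ from the $2$-mask, where it is never hidden, and the other bits from the $1$-mask. Both masks agree with $s$ outside $*$, so they are $h_1(s)$ and $h_2(s)$. This proves (i).

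The set of alternating patterns is definable: these are the words that begin with $\bullet0$, end with $0\bullet$, and avoid the factors $\bullet\bullet$, $01$, $10$, $0{\bullet}0$ and $1{\bullet}1$. Hence (2a) is definable, and $(\star)$ gives (ii).

Similarly, (1b) is definable once the words ``of odd length'' are removed, so $x$ satisfies this weaker condition. By (ii), each segment lies between two consecutive empty addresses, where all addresses have the same first bit $c$. It is therefore a segment of the sequence obtained from $x$ by replacing every $*$ with $c$. So it is $2$-alternating or a single mark. Finally, for our fixed $n$, the absence of segments consisting of one mark of length $n$ is definable. It is guaranteed by (1b) if $n$ is even, and by (2b) if $n$ is odd. Applying $(\star)$ to $x$ or to $y$ gives (iii).
\end{proof}

The next lemma provides the twins.

\begin{lemma}
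\label{lem:twins}
Let $\ell\geq0$. In every witness of large rank:
\begin{itemize}
\item[(i)] The whole sequence has a $0$-block and a $1$-block whose $1$-views are $\equiv_\ell$-equivalent.
\item[(ii)] Every $2$-alternating segment has a $0$-block and a $1$-block whose $2$-views are $\equiv_\ell$-equivalent.
\end{itemize}
\end{lemma}

\begin{proof}
For item (ii), let $S$ be a set of $\equiv_\ell$-classes. Call the factor strictly between two consecutive marks of a segment \emph{selected} if its class is in $S$. Consider the following property $\Phi_S$: some segment has at least two marks, its first and last such factors are selected, and of any two consecutive such factors exactly one is selected.

By $(a)$, $\Phi_S$ is definable. It implies that some segment has an even number of marks, so it fails throughout $L_2$. There are finitely many sets $S$. Hence, by $(\star)$, $y$ satisfies no $\Phi_S$. If some $2$-alternating segment had no twins as in (ii), then $y$ would satisfy $\Phi_S$ with $S$ the set of classes of the $2$-views of its $0$-blocks, a contradiction.

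Item (i) is proved in the same way, using $x$ in place of $y$, the whole word in place of a segment, the empty masks in place of the marks, and (1a) in place of (2b).
\end{proof}

\begin{definition}[Family]
Let $n\geq1$ and $\ell\geq0$. An \emph{$(n,\ell)$-family} in a witness assigns to each $s\in\{0,1\}^n$ a non-empty run $P_s$ of consecutive cells such that:
\begin{itemize}
\item[(F1)] all addresses in $P_s$ have prefix $s$;
\item[(F2)] $P_s$ is immediately preceded and followed by cells whose address is $s$ without its last bit;
\item[(F3)] if $s$ and $t$ are $i$-adjacent, then the $i$-views of $P_s$ and $P_t$ are $\equiv_\ell$-equivalent.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:end}
Let $n\geq1$ and $z=0^{n-1}1$. In every $(n,\ell)$-family in a witness of large rank, $P_z$ is a $2$-alternating segment, and all its marks have address $z$.
\end{lemma}

\begin{proof}
By (F1), $P_z$ contains no boundary and no mark other than $z$. By (F2), it is enclosed by boundaries, so it is a segment. By Lemma~\ref{lem:shape}(iii), it is $2$-alternating.
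\end{proof}

We can now carry out the doubling.

\begin{lemma}
\label{lem:family}
For all $n\geq1$ and $\ell\geq0$, every witness of large rank has an $(n,\ell)$-family.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $\ell$ at once. The case $n=1$ is Lemma~\ref{lem:twins}(i).

To pass from $n$ to $n+1$, fix $\ell$. For $w\in\{0,1,*\}^{n+1}$ and an $\equiv_\ell$-class $C$, let $\Psi_{w,C}$ be the following property of a view. After cutting it before each $\#$, there is a non-empty run of consecutive pieces whose concatenation is in $C$, whose masks all begin with $w$, and which is immediately preceded and followed, within the view, by pieces with masks of length $n$. These finitely many properties are definable, say with quantifier rank at most $\ell'$.

By the induction hypothesis, a witness of large rank has an $(n,\ell')$-family $(P_s)$. For each $s\in\{0,1\}^n$ and $c\in\{0,1\}$, we find a run $P_{sc}$ that satisfies (F1) and (F2) and that lies inside $P_s$, together with its two enclosing cells.

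We begin at $z=0^{n-1}1$. By Lemmas~\ref{lem:end} and~\ref{lem:twins}(ii), $P_z$ has a $0$-block $P_{z0}$ and a $1$-block $P_{z1}$ with $\equiv_\ell$-equivalent $2$-views. They are enclosed by cells of $P_z$ with address $z$. In an address that properly extends $z$, the bit hidden by $h_2$ is the one that follows $z$. So all addresses in $P_{zc}$ have prefix $zc$.

Now fix $c$ and walk along the path $G_n$ from $z$ to $0^n$. Suppose that $P_{sc}$ has been chosen, and that the next vertex $t$ is $i$-adjacent to $s$. Let $C$ be the $\equiv_\ell$-class of the $i$-view of $P_{sc}$, and let $w=h_i(s)c=h_i(t)c$. By Equation~\eqref{eq:mask}, the $i$-view of $P_s$ satisfies $\Psi_{w,C}$. By (F3), so does the $i$-view of $P_t$. Let $P_{tc}$ be a run of cells that makes it true.

All addresses in $P_t$ have prefix $t$. Hence the two cells enclosing $P_{tc}$, whose addresses have length $n$, have address $t$. By Equation~\eqref{eq:mask}, the addresses in $P_{tc}$ have prefix $tc$. Finally, the $i$-views of $P_{sc}$ and $P_{tc}$ are both in $C$.

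The walk visits each vertex once, so each $P_{sc}$ is chosen once. We have ensured (F3) for $\{z0,z1\}$ and for all edges $\{sc,tc\}$. By Lemma~\ref{lem:gray}(i), these are all the edges of $G_{n+1}$.
\end{proof}

\begin{lemma}
\label{lem:separate}
If $\T$ does not tile the plane, then there are definable languages $K_1,K_2\subseteq A^*$ such that $L_1\subseteq K_1$, $L_2\subseteq K_2$, and $K_1\times K_2$ contains no compatible pair.
\end{lemma}

\begin{proof}
If there is no $k$-witness for some $k$, let $K_i$ be the union of the $\equiv_k$-classes that meet $L_i$. These languages are as required. It thus suffices to assume that $k$-witnesses exist for all $k$, and to tile the $n\times n$ square for every $n\geq1$.

Choose $\ell$ so large that $\equiv_\ell$-equivalent views contain the same pieces with masks of length $n$. Take an $(n,\ell)$-family in a witness of large rank. We choose in each $P_s$ a cell with address $s$, again by walking along $G_n$. For $s=0^{n-1}1$, such a cell exists by Lemma~\ref{lem:end}. Suppose that a cell has been chosen in $P_s$ and that the next vertex $t$ is $i$-adjacent to $s$. By (F3), $P_t$ contains a cell with the same $i$-view. Its address has length $n$ and prefix $t$, so it is $t$. We choose this cell.

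For each $i$-edge $e_j$, the cells chosen at its two ends have the same $i$-view. By Lemma~\ref{lem:shape}(i), this view is an $i$-packet. Its mask contains $*$, so it carries a row of $n$ tiles that respects $\Hor$. By Lemma~\ref{lem:signs}, the row of $e_j$ fits on top of the row of $e_{j-1}$. We obtain a tiling with $n$ columns and $2^n-1\geq n$ rows.
\end{proof}

\section{From separation to specifications}
\label{sec:specs}

In the separation problem, $K_1$ reads only $x$ and $K_2$ reads only $y$. In a decomposition, both formulae read the whole input. We close this gap by encoding $x$ and $y$ in the lengths of long runs of input letters, so that each word can be recovered only with the help of a suitable counter.

\subsection*{{\bf Two automata}}

Let $\widehat A=\{\widehat c\mid c\in A\}$ be a disjoint copy of $A$, and extend the hat to words and languages. Put
$$
B=A\cup\widehat A,\qquad
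\Gamma'=\Gamma\cup\{(c,\widehat c)\mid c\in A\}\cup\{(\widehat c,c)\mid c\in A\}.
$$
We identify the letters of $B$ with the numbers $0,\dots,r-1$. The input alphabet is $\Delta=\{\lambda,\mu,\eor,\$\}\cup\{\nu_e\mid e\in B\}$. The part of an input before its first $\$$ is divided into \emph{rounds}, each ending with $\eor$, and possibly one unfinished round. Two deterministic automata read the input. Both reset their counters and flags after each round.

\begin{itemize}
\item $\Au_1$ counts the letters $\lambda$ modulo $r$, counts each letter $\nu_e$ modulo $2$, and remembers whether any $\nu_e$ has occurred. On $\mu$, it enters the state $\err$ if some $\nu_e$ has occurred, and otherwise keeps its state. On $\eor$, it \emph{decodes} the current value $c\in B$ of its $\lambda$-counter. It enters $\err$ if some $\nu_e$ with $(c,e)\notin\Gamma'$ has an odd count.
\item $\Au_2$ counts the letters $\mu$ modulo $r$. It has one further bit, initially $0$, which it flips on $\nu_e$ if $e$ is the current value of the counter. On $\lambda$ and on the other letters $\nu_e$, it keeps its state. On $\eor$, it decodes the current value of its counter, and it enters $\err$ if the bit is $0$.
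\end{itemize}

In addition, $\Au_1$ runs the minimal automaton of $\widehat{L_2}\subseteq B^*$ on the letters it decodes, and $\Au_2$ does the same with $\widehat{L_1}$. On $\$$, each of them enters the state $\yes$ if its decoded word is accepted, and the state $\no$ otherwise. The states $\err$, $\yes$ and $\no$ are absorbing. Note that every letter of $A$ sends the two minimal automata to their rejecting sinks.

\begin{lemma}
\label{lem:decode}
Suppose that an input takes both automata to $\{\yes,\no\}$, and let $x$ and $y$ be the words decoded by $\Au_1$ and $\Au_2$. If the states reached are $(\no,\yes)$, then $x\in L_1$. If they are $(\yes,\no)$, then $y\in L_2$. If $x,y\in A^*$, then $(x,y)$ is compatible.
\end{lemma}

\begin{proof}
Let $c$ and $d$ be the letters decoded in some round. Since $\Au_1$ avoids $\err$, every $\mu$ in the round precedes every $\nu_e$. Since $\Au_2$ avoids $\err$, the count of $\nu_d$ is then odd. Using $\Au_1$ again, $(c,d)\in\Gamma'$. The three claims follow from the definition of $\Gamma'$.
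\end{proof}

\subsection*{{\bf Writing the runs with Boolean variables}}

Let $\E=\{p\}$ and $\Y=\{a,b\}$. Choose $m$ so large that the states of each automaton, together with one extra state $\alarm$, can be numbered within $\{1,\dots,m-1\}$, and that there is a surjection from $\{0,1\}^m$ onto $\Delta$. We divide time into \emph{frames} of $m$ steps. Through the surjection, the values of $p$ in each frame represent a letter of $\Delta$.

For $\delta\in\Delta$, let $\delta^p$ say that the $m$ values of $p$ starting at the present step represent $\delta$. For a state $q$, let $q^a$ say that the $m$ values of $a$ starting at the present step spell the \emph{code} $1^q0^{m-q}$. These formulae use only $\nx$. Writing $q_0$ for the initial state of $\Au_1$ and $q\cdot\delta$ for its transitions, let
$$
\rho_1=q_0^a\wedge\alw\bigwedge_{q,\delta}\bigl((q^a\wedge\delta^p)\to\nx^m(q\cdot\delta)^a\bigr).
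$$
We define $q^b$ and $\rho_2$ in the same way from $b$ and $\Au_2$.

By induction on the frames, $\rho_1$ forces $a$ to spell the run of $\Au_1$, each frame holding the state reached before its own letter is read. It forces nothing else. Indeed, in a concatenation of codes, a window of length $m$ that is not a frame contains the factor $01$, so it is not a code. Hence $\rho_1$ has exactly one model over $\{p,a\}$ for each play, and the frames begin exactly where some $q^a$ holds. The same applies to $\rho_2$.

Fix one representing frame for each letter of $\Delta$, so that inputs become plays. For $u\in\Delta^*$, let $w_i(u)$ be the first $|u|$ frames of the model of $\rho_i$ on any input that begins with $u$.

\begin{lemma}
\label{lem:fool}
If $\T$ tiles the plane, then for every $k\geq1$ there are $u,u_1,u_2\in\Delta^*$ that take $(\Au_1,\Au_2)$ to $(\no,\no)$, $(\no,\yes)$ and $(\yes,\no)$, respectively, and satisfy
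$$
w_1(u)\equiv_kw_1(u_1)\qquad\text{and}\qquad w_2(u)\equiv_kw_2(u_2).
$$
\end{lemma}

\begin{proof}
Let $M\geq2^k$ be a multiple of $2r$. For $(c,d)\in\Gamma'$, define the round
$$
R(c,d)=\lambda^{M+c}\ \mu^{M+d}\ \prod_{e\in B}\nu_e^{M+\epsilon(c,e)}\ \eor,
$$
where $\epsilon(c,e)$ is $1$ if $(c,e)\in\Gamma'$ and $0$ otherwise. On this round, the automata avoid $\err$ and decode $c$ and $d$.

Changing $d$ changes only the exponent of $\mu$, and $\Au_1$ keeps its state while reading these letters. So in the trace over $\{p,a\}$, only the number of repetitions of one frame changes. By $(b)$ and $(c)$, the $\equiv_k$-class of this trace depends only on $c$ and on the state at the start of the round. Changing $c$ changes only the exponents of $\lambda$ and of the letters $\nu_e$ with $e\neq d$, on which $\Au_2$ keeps its state. So the class of the trace over $\{p,b\}$ depends only on $d$ and on the starting state.

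For words $x,y$ related letter by letter by $\Gamma'$, let $U(x,y)$ be the concatenation of the rounds $R(x_j,y_j)$, followed by $\$$. By Lemma~\ref{lem:build}, there is a compatible pair $(x,y)$ with $x\equiv_{k+1}x'\in L_1$ and $y\equiv_{k+1}y'\in L_2$. The inputs
$$
u=U(x,y),\qquad u_1=U(x',\widehat{x'}),\qquad u_2=U(\widehat{y'},y')
$$
lead to the required states.

By $(d)$, we have $x=cv$ and $x'=cv'$ with $c\in A$ and $v\equiv_kv'$. On both $u$ and $u_1$, the minimal automaton inside $\Au_1$ is in its sink after the first round. Hence $\Au_1$ starts all later rounds, and reads $\$$, in one and the same state $q$. For $e\in A$, let $g_0(e)$ and $g(e)$ be the traces over $\{p,a\}$ for the round $R(e,\widehat e)$, started in $q_0$ and in $q$, respectively. Let $F$ be the frame with state $q$ and letter $\$$. By $(b)$,
$$
w_1(u)\ \equiv_k\ g_0(c)\,g(v)\,F\ \equiv_k\ g_0(c)\,g(v')\,F\ =\ w_1(u_1).
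$$
The same argument, with the rounds $R(\widehat e,e)$, gives $w_2(u)\equiv_kw_2(u_2)$.
\end{proof}

In the other direction, each formula can read the word decoded by its own automaton.

\begin{lemma}
\label{lem:kappa}
For every definable $K_1\subseteq A^*$, there is a formula $\kappa_1$ over $\{p,a\}$ with the following property. If $a$ is a concatenation of codes that follows the run of $\Au_1$ up to a frame with state $\no$, then $\kappa_1$ holds if and only if the decoded word is in $K_1$. Likewise, every definable $K_2\subseteq A^*$ yields a formula $\kappa_2$ over $\{p,b\}$ for $\Au_2$.
\end{lemma}

\begin{proof}
On such traces, first-order formulae identify the first position of each frame, its letter and its state. The positions of the decoded word correspond, in order, to the frames with letter $\eor$ before the first $\$$. The state in such a frame determines the decoded letter. Relativise a sentence defining $K_1$ within $B^*$ to these frames, and apply $(e)$.
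\end{proof}

\section{No decomposition algorithm is complete}
\label{sec:main}

We can now prove the main result.

\begin{theorem}
\label{thm:exact}
It is undecidable whether a formula $\varphi$ has an exact decomposition along a set $V$. This holds even when $\E=\{p\}$, $\Y=\{a,b\}$, $V=\{a\}$, and $\varphi$ is a satisfiable simple safety formula in which $\{a\}$ and $\{b\}$ are independent.
\end{theorem}

\begin{proof}
Consider the simple safety formula
$$
\varphi=\rho_1\wedge\rho_2\wedge\alw\neg\bigl(\err^a\vee\err^b\vee(\no^a\wedge\no^b)\bigr).
$$
It has a model with input $\lambda^\omega$. It has at most one model for each play, so $\{a\}$ and $\{b\}$ are independent. We show that $\varphi$ has an exact decomposition if and only if $\T$ does not tile the plane.

Assume first that $\T$ does not tile the plane. Take $K_1,K_2$ from Lemma~\ref{lem:separate} and $\kappa_1,\kappa_2$ from Lemma~\ref{lem:kappa}, and let
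\begin{align*}
\psi_1&=\rho_1\wedge\alw\neg\err^a\wedge(\ev\no^a\to\kappa_1),\\
\psi_2&=\rho_2\wedge\alw\neg\err^b\wedge(\ev\no^b\to\kappa_2).
\end{align*}
It suffices to compare $\varphi$ with $\psi_1\wedge\psi_2$ on models of $\rho_1\wedge\rho_2$ that avoid $\err$. If neither automaton reaches $\no$, both formulae are true. Otherwise, both automata reach $\{\yes,\no\}$ in the same frame, and Lemma~\ref{lem:decode} applies to the decoded words $x$ and $y$. In the case $(\no,\yes)$, we have $x\in L_1\subseteq K_1$, so both formulae are true. The case $(\yes,\no)$ is symmetric. In the case $(\no,\no)$, $\varphi$ is false. So is $\psi_1\wedge\psi_2$, since otherwise $(x,y)$ would be a compatible pair in $K_1\times K_2$.

Conversely, assume that $\T$ tiles the plane and that $(\psi_1,\psi_2)$ is an exact decomposition. By $(e)$, both formulae are equivalent to sentences of quantifier rank at most some $k\geq1$. Take $u,u_1,u_2$ from Lemma~\ref{lem:fool}. Let $\alpha,\alpha_1,\alpha_2$ be the models of $\rho_1\wedge\rho_2$ with inputs $u\$^\omega$, $u_1\$^\omega$ and $u_2\$^\omega$. Then $\alpha_1$ and $\alpha_2$ satisfy $\varphi$, and $\alpha$ does not.

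Let $\beta$ be the trace over $\{p,a\}$ that repeats forever the frame with letter $\$$ and state $\no$. By $(b)$,
$$
\alpha\res\{a\}=w_1(u)\,\beta\ \equiv_k\ w_1(u_1)\,\beta=\alpha_1\res\{a\}.
$$
Since $\alpha_1\models\psi_1$, we get $\alpha\models\psi_1$. In the same way, $\alpha_2\models\psi_2$ gives $\alpha\models\psi_2$. Hence $\alpha\models\varphi$, a contradiction.
\end{proof}

The formula in this proof is unrealisable, because some plays have no model. For the next theorem, we let the system answer those plays by raising an alarm.

\begin{theorem}
\label{thm:refining}
It is undecidable whether a formula has a refining decomposition along a set $V$. This holds even for realisable simple safety formulae with $\E=\{p\}$, $\Y=\{a,b\}$ and $V=\{a\}$.
\end{theorem}

\begin{proof}
Obtain $\rho_1'$ from $\rho_1$ by replacing the conjuncts for the state $\no$ with
$$
\bigl(\no^a\to\nx^m(\no^a\vee\alarm^a)\bigr)\wedge\bigl(\alarm^a\to\nx^m\alarm^a\bigr),
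$$
and define $\rho_2'$ likewise. Write $\xi$ for $\alarm^a\vee\alarm^b$, and let
$$
\varphi'=\rho_1'\wedge\rho_2'\wedge\alw\bigl((\no^a\wedge\no^b)\to\nx^m\xi\bigr)\wedge\alw\bigl((\yes^a\vee\yes^b)\to\neg\xi\bigr).
$$
The state written in a frame depends only on earlier frames of the input. So the system can simulate both automata, raise an alarm in the frame after $(\no,\no)$, and raise none otherwise. Hence $\varphi'$ is realisable. We show that it has a refining decomposition if and only if $\T$ does not tile the plane.

Assume that $\T$ does not tile the plane. With $K_i$ and $\kappa_i$ as before, let
$$
\psi_1=\rho_1'\wedge(\kappa_1\to\alw\neg\alarm^a)\wedge\bigl(\neg\kappa_1\to\alw(\no^a\to\nx^m\alarm^a)\bigr),
$$
and define $\psi_2$ likewise. The formula $\psi_i$ describes the following strategy: simulate $\Au_i$ and, on reaching $\no$, raise the alarm in the next frame if the decoded word is outside $K_i$, and never otherwise. Hence $\psi_i$ is realisable.

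Consider a model of $\psi_1\wedge\psi_2$, and apply Lemma~\ref{lem:decode}. If the automata reach $(\no,\no)$, the pair of decoded words is outside $K_1\times K_2$, so an alarm follows. If $\Au_2$ reaches $\yes$, then $b$ raises no alarm. Nor does $a$, because if $\Au_1$ reaches $\no$, its decoded word is in $L_1\subseteq K_1$. The case where $\Au_1$ reaches $\yes$ is symmetric. Thus $\psi_1\wedge\psi_2$ implies $\varphi'$.

Conversely, assume that $\T$ tiles the plane and that $(\psi_1,\psi_2)$ is a refining decomposition. Choose $k$ and $u,u_1,u_2$ as in the proof of Theorem~\ref{thm:exact}. Both formulae are realisable, so $\psi_1\wedge\psi_2$ has a model $\alpha$ with input $u\$^\omega$. Since $\alpha\models\varphi'$, an alarm is raised in $\alpha$. Suppose that $a$ raises it; the other case is symmetric, with $u_2$ in place of $u_1$.

Then $\alpha\res\{a\}=w_1(u)\,\beta$, where $\beta$ has input $\$^\omega$ and is eventually always in state $\alarm$. By $(b)$, $w_1(u_1)\,\beta$ is also a model of $\psi_1$. Its input is $u_1\$^\omega$. As $\psi_2$ is realisable, it has a model with this input, and the two models combine into a model of $\varphi'$. In that trace, $\rho_2'$ forces $b$ to reach $\yes$ and stay there, while $a$ raises the alarm. This contradicts the last conjunct of $\varphi'$.
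\end{proof}

\begin{corollary}
For either kind of decomposition, no computable function of the size of $\varphi$ bounds the size of a smallest decomposition of $\varphi$, when one exists. This holds already for simple safety formulae over three variables.
\end{corollary}

\begin{proof}
Validity and realisability are decidable. With such a bound, exhaustive search would decide the problem of Theorem~\ref{thm:exact} or Theorem~\ref{thm:refining}.
\end{proof}

Given a valid implication $(\chi_1\wedge\chi_2)\to\chi$, \emph{parallel interpolants} are formulae $\psi_1,\psi_2$ such that $\chi_1\to\psi_1$, $\chi_2\to\psi_2$ and $(\psi_1\wedge\psi_2)\to\chi$ are valid, and every variable of $\psi_i$ occurs in both $\chi_i$ and $\chi$.

\begin{corollary}
It is undecidable whether a valid \ltl\ implication $(\chi_1\wedge\chi_2)\to\chi$ has parallel interpolants, even if $\chi_1$ and $\chi_2$ share only one variable and this variable occurs in $\chi$.
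\end{corollary}

\begin{proof}
Let $\varphi$ be as in Theorem~\ref{thm:exact}. By independence, $(\varphi_{\{a\}}\wedge\varphi_{\{b\}})\to\varphi$ is valid. A formula over $\{p,a\}$ follows from $\varphi_{\{a\}}$ if and only if it follows from $\varphi$, and likewise for $b$. So the parallel interpolants of this implication are precisely the exact decompositions of $\varphi$.
\end{proof}

\section{Exact decomposition of realisable formulae}
\label{sec:realisable}

Theorem~\ref{thm:exact} exploits the freedom to choose which part rejects a play without models. For realisable formulae there are no such plays, and the problem becomes decidable.

\begin{lemma}
\label{lem:forced}
A realisable formula $\varphi$ has an exact decomposition along $V$ if and only if $V$ is independent and both $\Sigma_\varphi\res V$ and $\Sigma_\varphi\res\overline V$ are definable.
\end{lemma}

\begin{proof}
The conditions are sufficient by $(e)$. Conversely, let $(\psi_1,\psi_2)$ be an exact decomposition. We have seen that $V$ is independent and that $\psi_1$ holds throughout $\Sigma_\varphi\res V$. Let $\beta$ be any model of $\psi_1$ over $\E\cup V$. By realisability, $\varphi$ has a model $\alpha$ with the same play. Combining $\beta$ with $\alpha\res\overline V$ gives a model of $\psi_1\wedge\psi_2$, so $\beta\in\Sigma_\varphi\res V$. Hence $\psi_1$ defines $\Sigma_\varphi\res V$, and symmetrically for $\psi_2$.
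\end{proof}

\begin{theorem}
\label{thm:expspace}
Given a formula $\varphi$ that is promised to be realisable and a set $V\subseteq\Y$, deciding whether $\varphi$ has an exact decomposition along $V$ is EXPSPACE-complete. Hardness holds even when $V$ is an independent singleton.
\end{theorem}

\begin{proof}
Independence is a validity query. The two projections are accepted by B\"uchi automata of exponential size \citep{VW94}, and definability of the language of a B\"uchi automaton is decidable in polynomial space \citep{DG08}. Lemma~\ref{lem:forced} now gives the upper bound.

For the lower bound, we use the following EXPSPACE-complete problem \citep{E97}. Given a tile system, two tiles $t_0,t_1$ and $n\geq1$ in unary, is there a tiling of some rectangle of width $2^n$ with $t_0$ at the bottom left and $t_1$ at the top right? We call such a tiling a \emph{solution}.

Let $\Theta$ be the alphabet consisting of $\$$, the pairs $(j,t)$ where $0\leq j<2^n$ and $t$ is a tile, and the numbers up to $2^{n+1}$. For $i<2^{n+1}$, let $R_i$ be the set of non-empty words that list a rectangle of width $2^n$ row by row, each tile with its column number, so that the corner conditions and $\Hor$ hold, and $\Ver$ holds in column $i$ if $i<2^n$. We add the empty word to $R_0$ only. Each $R_i$ is definable. Let $N$ consist of the empty word and all words
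$$
\pi\ v_0\,\$\,v_1\,\$\cdots v_{h-1}\,\$\,v_h\qquad(h\geq0)
$$
where the letter $\pi\geq2^n$ is a prime, no $v_j$ contains $\$$, and $v_j\in R_{j\bmod\pi}$ for all $j<h$. Such a prime exists by Bertrand's postulate. The language $N$ is closed under prefixes.

A deterministic automaton for $N$ stores $\pi$, the index $i=j\bmod\pi$, the previous letter, the last tile seen in column $i$, and a constant number of flags. Its states have polynomially many bits. Its transitions, including the primality test \citep{AKS04}, are computed by a Boolean circuit that can be built in polynomial time.

Represent $\Theta$ by the valuations of polynomially many environment variables, reading unused valuations as $\$$. Let the variables in $\overline V$ hold the current state and the values of the gates, and let $V=\{a\}$. A formula $\chi$ of polynomial size over $\E\cup\overline V$ says that these variables follow the run of the automaton. Let $\varphi=\chi\wedge\alw(a\leftrightarrow\mathit{acc})$, where $\mathit{acc}$ says that the current state is accepting. Then $\varphi$ is realisable and has exactly one model for each play, so $V$ is independent. Moreover, $\chi$ defines $\Sigma_\varphi\res\overline V$. By Lemma~\ref{lem:forced}, and since EXPSPACE is closed under complement, it remains to show that $\Sigma_\varphi\res V$ is definable if and only if there is no solution.

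Suppose that the word $v$ lists a solution, so that $v\in R_i$ for all $i$. Fix a prime letter $\pi\geq2^n$ and a letter $e\neq\$$. The trace with input $\pi(v\$)^h\$\,e^\omega$ in which $a$ is always true belongs to $\Sigma_\varphi\res V$ if and only if $\pi$ divides $h$. By $(b)$ and $(c)$, this projection is not definable.

Suppose now that there is no solution. The projection says that $a$ holds exactly when the input read so far is in $N$, so it suffices to show that $N$ is definable. We use $(f)$, comparing $xy^hz$ with $xy^{h+1}z$. We may assume that $y$ is non-empty and, after moving one copy of $y$ into $x$, that $x$ is non-empty. We may also assume that $x$ begins with a prime $\pi\geq2^n$, since otherwise neither word is in $N$. Let $d$ be the number of letters $\$$ in $y$.

If $d=0$, the power of $y$ lies within a single $v_j$. By $(f)$ for the finitely many languages $R_i$, membership in $N$ is the same for all large $h$.

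If $d>0$, write $y=y'\$y''$ and $w=y''y'\$$. Then $xy^hz=xy'\$\,w^{h-1}y''z$, and each copy of $w$ consists of $d$ complete factors $v_j\$$. If $\pi$ divides $d$ and $h\geq2$, one more copy of $w$ leaves the set of pairs $(v_j,\,j\bmod\pi)$ to be checked unchanged, and hence also membership in $N$. If $\pi$ does not divide $d$ and $h>\pi$, the first factor of $w$ occurs with every index modulo $\pi$, because $\pi$ is prime. As there is no solution, no word lies in all of $R_0,\dots,R_{\pi-1}$. So neither of the two words is in $N$.

Since $\pi\leq2^{n+1}$, one threshold for $h$ works for all $x,y,z$. Hence $N$ is definable.
\end{proof}

A polynomial-time algorithm with access to \ltl\ validity queries can be simulated in polynomial space \citep{SC85}. Since PSPACE differs from EXPSPACE, no such algorithm decides exact decomposability, even for realisable formulae.

\section{Conclusion}

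Independence is a property of the set of models of a formula, and a model checker settles it. Decomposition also requires the parts to be expressible in the specification language. For \ltl\ without auxiliary variables, we have shown that this makes both exact and refining decomposition undecidable, already for safety formulae over three variables. Knowing that the specification is realisable makes the exact problem EXPSPACE-complete and leaves the refining problem undecidable.

These results are consistent with the completeness theorem of \citet{OHB23}, which concerns sets of variables, and they explain a feature of the existing methods. The complete ones either keep renamed copies of the other variables or move to automata, whereas those that return formulae over the separated variables are approximate. By Theorem~\ref{thm:exact}, no algorithm can return such formulae and also find an exact decomposition whenever one exists, while terminating on all inputs.

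Our reductions start from very simple formulae, but they allow the parts to be arbitrary \ltl\ formulae. We leave open what happens when the parts must themselves belong to a fragment, such as simple safety formulae or GR(1).

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2004)]{AKS04}
Agrawal, M., Kayal, N., Saxena, N., 2004. PRIMES is in P. Annals of Mathematics 160, 781--793.

\bibitem[Barcel\'o et~al.(2027)]{BFM27}
Barcel\'o, P., Figueira, D., Morvan, R., 2027. Undecidability of colorability for automatic graphs and its consequences for separability problems. arXiv:2612.50703.

\bibitem[Berger(1966)]{B66}
Berger, R., 1966. The undecidability of the domino problem. Memoirs of the American Mathematical Society 66.

\bibitem[Berwanger and van~den Bogaard(2015)]{BB15}
Berwanger, D., van den Bogaard, M., 2015. Consensus game acceptors. In: Developments in Language Theory (DLT 2015). Springer.

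\bibitem[Bollig et~al.(2026)]{BBF26}
Bollig, B., Bouyer-Decitre, P., F\"ugger, M., Ghosh, D., Nowak, T., Sznajder, N., 2026. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561.

\bibitem[Cho and Huynh(1991)]{CH91}
Cho, S., Huynh, D.T., 1991. Finite-automaton aperiodicity is PSPACE-complete. Theoretical Computer Science 88, 99--116.

\bibitem[Diekert and Gastin(2008)]{DG08}
Diekert, V., Gastin, P., 2008. First-order definable languages. In: Logic and Automata: History and Perspectives. Amsterdam University Press, pp. 261--306.

\bibitem[van Emde~Boas(1997)]{E97}
van Emde Boas, P., 1997. The convenience of tilings. In: Complexity, Logic, and Recursion Theory. Marcel Dekker, pp. 331--363.

\bibitem[Finkbeiner et~al.(2021)]{FGP21}
Finkbeiner, B., Geier, G., Passing, N., 2021. Specification decomposition for reactive synthesis. arXiv:2103.08459.

\bibitem[Henckell(1988)]{H88}
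Henckell, K., 1988. Pointlike sets: the finest aperiodic cover of a finite semigroup. Journal of Pure and Applied Algebra 55, 85--126.

\bibitem[Iannopollo et~al.(2018)]{ITS18}
Iannopollo, A., Tripakis, S., Sangiovanni-Vincentelli, A., 2018. Specification decomposition for synthesis from libraries of LTL assume/guarantee contracts. In: Design, Automation and Test in Europe (DATE 2018).

\bibitem[Konev et~al.(2010)]{KLPW10}
Konev, B., Lutz, C., Ponomaryov, D., Wolter, F., 2010. Decomposing description logic ontologies. In: Principles of Knowledge Representation and Reasoning (KR 2010).

\bibitem[Kourousias and Makinson(2007)]{KM07}
Kourousias, G., Makinson, D., 2007. Parallel interpolation, splitting, and relevance in belief change. Journal of Symbolic Logic 72, 994--1002.

\bibitem[Kurucz et~al.(2025)]{KWZ25}
Kurucz, A., Wolter, F., Zakharyaschev, M., 2025. From interpolating formulas to separating languages and back again. arXiv:2508.12805.

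\bibitem[Oca et~al.(2023)]{OHB23}
Oca, J., Hermo, M., Bolotov, A., 2023. A correct algorithm for identifying independent variable sets in reactive systems. arXiv preprint, first posted July 2023.

\bibitem[Place and Zeitoun(2016)]{PZ16}
Place, T., Zeitoun, M., 2016. Separating regular languages with first-order logic. Logical Methods in Computer Science 12(1).

\bibitem[Pnueli and Rosner(1989)]{PR89}
Pnueli, A., Rosner, R., 1989. On the synthesis of a reactive module. In: POPL 1989, pp. 179--190.

\bibitem[Pnueli and Rosner(1990)]{PR90}
Pnueli, A., Rosner, R., 1990. Distributed reactive systems are hard to synthesize. In: FOCS 1990, pp. 746--757.

\bibitem[Sistla and Clarke(1985)]{SC85}
Sistla, A.P., Clarke, E.M., 1985. The complexity of propositional linear temporal logics. Journal of the ACM 32, 733--749.

\bibitem[Straubing(1994)]{S94}
Straubing, H., 1994. Finite Automata, Formal Logic, and Circuit Complexity. Birkh\"auser.

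\bibitem[Vardi and Wolper(1994)]{VW94}
Vardi, M.Y., Wolper, P., 1994. Reasoning about infinite computations. Information and Computation 115, 1--37.

\bibitem[Wolper(1983)]{W83}
Wolper, P., 1983. Temporal logic can be more expressive. Information and Control 56, 72--99.

\end{thebibliography}

\end{document}
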